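\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\def\imp{\mathbin{\Rightarrow}}
\def\ra{\rightarrow}
\def\lra{\hookrightarrow}
\def\Type{\mathtt{TYPE}}
\def\Set{\mathit{Set}}
\def\El{\mathit{El}\,}
\def\Prop{\mathit{Prop}}
\def\Prf{\mathit{Prf}\,}
\def\arr{\mathbin{\rightsquigarrow}}
\def\T{\mathcal{T}}
\def\QT{\mathcal{Q}}
\def\HH{\mathbb{H}}
\def\Fac{\mathsf{Fac}}
\def\nn{\neg\neg}

\title{The Exact Strength of Kuroda's Translation\\ in the $\lambda\Pi$-Calculus Modulo Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuroda's translation turns classical proofs into intuitionistic ones. We study it for the theories of the $\lambda\Pi$-calculus modulo theory that are encoded in higher-order logic, where sorts, objects and proofs are kept apart. The way back to the classical theory was known under an extensionality assumption, the Kuroda equivalence. We give one closed formula $\Fac$, independent of the theory, such that the translation of a formula is intuitionistically provable if and only if the formula follows classically from $\Fac$. No extensionality is assumed. The translation is therefore faithful exactly for the theories that prove $\Fac$, a condition strictly weaker than the Kuroda equivalence. We also show that, for pure higher-order logic, no sound translation that double-negates formulas and replaces logical symbols by closed terms of the same type is faithful, whereas one additional quantifier symbol gives a sound and faithful translation.
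\end{abstract}

\section{Introduction}

The $\lambda\Pi$-calculus modulo theory~\cite{lambdapi} is the logical framework behind \textsc{Dedukti}. A logic is specified in it by constants and rewrite rules, and proofs are moved between logics by translating terms. When a library is moved from a classical system to an intuitionistic one, the translation should be \emph{sound}: theorems are sent to theorems. It should also be \emph{faithful}: if the translation of a statement is provable, then so is the statement.

Kuroda's translation~\cite{kuroda} $A\mapsto A^{Ku}$ has both properties in first-order logic. Brown and Rizkallah~\cite{br14} proved it sound for non-extensional higher-order logic. Traversi\'e showed by a counter-example that it is not faithful there, and that it becomes so when both functional and propositional extensionality are available~\cite{hol}. The same two principles are used for the more general monad translations~\cite{monad}. For a theory $\T$ of the $\lambda\Pi$-calculus modulo theory encoded in higher-order logic, he defined an intuitionistic theory $\T^{Ku}$ and proved~\cite{source} that:
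\begin{enumerate}[label=(\roman*)]
\item if $\Gamma\vdash A$ in $\T$, then $\Gamma^{Ku}\vdash A^{Ku}$ in $\T^{Ku}$;
\item the converse holds under the \emph{Kuroda equivalence}, which says that the arguments of any predicate can be replaced by their translations.
\end{enumerate}
These results do not tell for which theories the translation is faithful, nor what a proof of $A^{Ku}$ establishes when it is not.

\paragraph{Contribution.} We answer both questions. We define a closed formula $\Fac$, the \emph{factorization axiom}, which says that $\forall$ can be written as $\lambda p.\,Qx.\,\nn(p\,x)$ for some $Q$ obeying the laws of an intuitionistic universal quantifier. For every theory $\T$ encoded in higher-order logic, in the sense made precise in Section~\ref{sec_theories}, we prove (Theorem~\ref{thm_main})
\[
\Gamma^{Ku}\vdash A^{Ku}\text{ in }\T^{Ku}
\qquad\text{if and only if}\qquad
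\Gamma,\Fac\vdash A\text{ in }\T .
\]
Hence the provability of $\Fac$ is the weakest possible hypothesis in (ii). It is strictly weaker than the Kuroda equivalence. The earlier proofs begin by reading the intuitionistic proof of $A^{Ku}$ as a classical one. This step cannot lead to the exact result, since $A^{Ku}$ may be provable classically and not intuitionistically (Proposition~\ref{prop_gap}). We use instead a Kripke interpretation of $\T^{Ku}$ in $\T$.

We then show that a better placement of double negations would not help. In pure higher-order logic, no sound translation that double-negates formulas and replaces the logical symbols by closed terms of the same type is faithful, even if functional extensionality is allowed on the classical side (Theorem~\ref{thm_nogo}). On the other hand, a conservative extension of intuitionistic logic by one symbol suffices for a faithful translation of every theory encoded in higher-order logic (Theorem~\ref{thm_opaque}).

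\paragraph{Outline of the paper.} Section~\ref{sec_setting} fixes the setting. Section~\ref{sec_main} introduces the factorization axiom and proves the main theorem. Section~\ref{sec_limits} contains the two negative results and the faithful variant.

\section{Higher-Order Logic and Kuroda's Translation}
\label{sec_setting}

In this section, we recall the encoding and the translation of~\cite{source}, and we state our conventions.

\subsection{The Encoding}

The $\lambda\Pi$-calculus modulo theory is the dependently typed $\lambda$-calculus over a signature of constants, in which types are identified modulo $\beta$-reduction and a set of rewrite rules. A signature and a set of rules form a \emph{theory} when reduction is confluent and preserves types. Higher-order logic is given by
\begin{gather*}
\Set:\Type\qquad \El:\Set\ra\Type\qquad o:\Set\qquad {\arr}:\Set\ra\Set\ra\Set\\
\Prop:\Type\qquad \Prf:\Prop\ra\Type\qquad \El o\lra\Prop\qquad \El(a\arr b)\lra\El a\ra\El b,
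\end{gather*}
by the connectives $\top,\bot,\neg,\imp,\wedge,\vee$ on $\Prop$, and by the quantifiers $\forall$ and $\exists$, of type
\[
\QT:=\Pi a:\Set.\ (\El a\ra\Prop)\ra\Prop .
\]
We treat $\Leftrightarrow$ as an abbreviation. (The constant $\Leftrightarrow$ of~\cite{source}, with its rule, can be counted among the user-defined symbols.) Each rule of intuitionistic natural deduction is a constant, called a \emph{rule constant}. For instance:
\begin{align*}
\mathsf{imp_i}&:\Pi p,q.\ (\Prf p\ra\Prf q)\ra\Prf(p\imp q)\\
\mathsf{neg_i}&:\Pi p.\ (\Prf p\ra\Prf\bot)\ra\Prf(\neg p)\\
\mathsf{all_i}&:\Pi a,p.\ (\Pi x:\El a.\ \Prf(p\,x))\ra\Prf(\forall\,a\,p)\\
\mathsf{all_e}&:\Pi a,p.\ \Prf(\forall\,a\,p)\ra\Pi x:\El a.\ \Prf(p\,x)\\
\mathsf{ex_i}&:\Pi a,p,x.\ \Prf(p\,x)\ra\Prf(\exists\,a\,p)\\
\mathsf{ex_e}&:\Pi a,p.\ \Prf(\exists\,a\,p)\ra\Pi r.\ (\Pi x:\El a.\ \Prf(p\,x)\ra\Prf r)\ra\Prf r .
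\end{align*}
This theory is $\mathrm{HOL}^i$. Adding $\mathsf{pem}:\Pi p.\ \Prf(p\vee\neg p)$ gives $\mathrm{HOL}^c$.

\subsection{Theories Encoded in Higher-Order Logic}
\label{sec_theories}

As in~\cite{source}, only derivations that keep sorts, objects and proofs apart are considered. We spell out this discipline. Types are generated by
\begin{align*}
\kappa_1&::=\Set\mid\kappa_1\ra\kappa_1\\
\kappa_2&::=\Prop\mid\El a\mid\kappa_2\ra\kappa_2\mid\Pi x:\kappa_1.\,\kappa_2\\
\kappa_3&::=\Prf P\mid\kappa_3\ra\kappa_3\mid\Pi x:\kappa_1.\,\kappa_3\mid\Pi x:\kappa_2.\,\kappa_3 .
\end{align*}
Terms with a type in $\kappa_1$ are \emph{sorts}, and they contain no objects or proofs. Terms with a type in $\kappa_2$ are \emph{objects}, and they contain no proofs. Sorts and objects are called \emph{data}, and their types are \emph{data types}. The types in $\kappa_3$ are \emph{formulas}; they include inference rules. Formulas $\Prf P$ are \emph{atoms}. Contexts declare data variables and hypotheses, and we omit the names of the latter.

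\begin{definition}
A (classical) theory encoded in higher-order logic is a theory $\T$ that extends $\mathrm{HOL}^c$ by constants with types in $\kappa_1$, $\kappa_2$ or $\kappa_3$, and by rewrite rules whose variables stand for data. Each rule rewrites a sort to a sort, a type of $\kappa_2$ to a type of $\kappa_2$, an object other than $\forall$ to an object, or an atom to a formula.
\end{definition}

The definition of~\cite{source} also allows new type families. We leave them out, as nothing has such a type in the derivations considered. That the rules respect the three levels is implicit in~\cite{source}. Termination is not assumed, and $\forall$ may occur on both sides of a rule.

We write $\Gamma\vdash A$ when the formula $A$ has a proof term in $\Gamma$. This relation is generated by the hypotheses and constants, the introduction and elimination of $\ra$ and $\Pi$, and conversion. A conversion is understood as a chain of forward and backward reduction steps between well-formed types. In a theory this is the usual rule, since convertible types have a common reduct. The convention saves us from checking that translated systems are again confluent, as is stated in~\cite{source}.

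Formulas $A$ and $B$ are \emph{equivalent} when $A\ra B$ and $B\ra A$ are provable. Equivalence is compatible with $\ra$ and $\Pi$. Since data types contain no objects, replacing an object by another one of the same type preserves the well-formedness of a formula.

\subsection{Translation of Terms and Theories}

For $U:\QT$, we put
\[
\widehat U:=\lambda a:\Set.\ \lambda p:\El a\ra\Prop.\ U\,a\,(\lambda x:\El a.\ \nn(p\,x)).
\]
For a formula $A$, we write $A^{\nn}$ for the result of replacing each atom $\Prf P$ by $\Prf(\nn P)$. Formulas of the form $A^{\nn}$ are \emph{negative}. In a classical theory, $A$ and $A^{\nn}$ are equivalent.

\begin{definition}[Kuroda's translation~\cite{source}]
For data and data types, $t^{Ku}:=t[\forall\leftarrow\widehat\forall]$. For formulas, $A^{Ku}:=(A[\forall\leftarrow\widehat\forall])^{\nn}$. Contexts are translated pointwise. The system $\T^{Ku}$ extends $\mathrm{HOL}^i$ by $c:C^{Ku}$ for each user-defined constant $c:C$, and by $\ell^{Ku}\lra r^{Ku}$ for each user-defined rule $\ell\lra r$.
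\end{definition}

When $\ell$ is $\forall\,a$ or $\forall\,a\,u$, the head redexes of $\ell^{Ku}$ are contracted in~\cite{source}. This gives the same conversions: by inversion, a well-typed instance of the contracted term expands to a well-typed instance of $\ell^{Ku}$. Sorts, data types and their rewrite rules are unchanged, so data are typed in the same way in $\T$ and in $\T^{Ku}$.

\begin{proposition}[Soundness {\cite[Proposition 1 and Theorem 1]{source}}]
\label{prop_sound}
The translations of the types of the rule constants and of $\mathsf{pem}$ are provable in $\mathrm{HOL}^i$. If $\Gamma\vdash A$ in $\T$, then $\Gamma^{Ku}\vdash A^{Ku}$ in $\T^{Ku}$.
\end{proposition}

The proof translates conversions step by step, so it respects our convention. We say that the translation is \emph{faithful for $\T$} when the converse holds for all $\Gamma$ and $A$. The \emph{Kuroda equivalence} is the assumption that, in every context, $(t\,u_1\ldots u_n)^{Ku}\Leftrightarrow t\,u_1\ldots u_n$ is provable for every constant or variable $t:T_1\ra\dots\ra T_n\ra\Prop$ and all $u_i:T_i$. Theorem~2 of~\cite{source} derives faithfulness from it.

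\section{The Exact Reverse Translation}
\label{sec_main}

In this section, $\T$ is a theory encoded in higher-order logic, and $\vdash$ refers to $\T$ unless stated otherwise. A proof in $\T^{Ku}$ may instantiate a variable by the quantifier $\forall$ itself, which is not a translated term. This is how the counter-example of~\cite[Section 6.1]{hol} works. Seen from $\T$, the target thus contains a second quantifier $Q$, through which the classical one factors. We axiomatize $Q$, and then we show that the target contains nothing more.

\subsection{The Factorization Axiom}

Let $Q$ be a variable of type $\QT$. We write $Qx.\,P$ for $Q\,a\,(\lambda x:\El a.\,P)$. A \emph{prefix} is a list $\Xi=x_1:\El a_1,\dots,x_n:\El a_n$, and $Q\Xi.\,P$ stands for $Qx_1\ldots Qx_n.\,P$. Consider the following finite list of propositions.
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt,leftmargin=3.5em]
\item The axioms of a fixed finite Hilbert system for intuitionistic propositional logic, whose only rule is modus ponens.
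\item $Q\,a\,p\imp p\,x$
\item $(Qx.\,(q\imp p\,x))\imp q\imp Q\,a\,p$
\item $p\,x\imp\exists\,a\,p$
\item $(Qx.\,(p\,x\imp q))\imp\exists\,a\,p\imp q$
\item $q\imp Qx.\,q$
\item $(Qx.\,(p\,x\imp p'\,x))\imp(Qx.\,p\,x)\imp Qx.\,p'\,x$
\item $(Qx.\,Qy.\,r\,x\,y)\imp Qx.\,r\,x\,(f\,x)$
\end{enumerate}
Here $x$ has sort $a$, $y$ has sort $b$, $q$ has sort $o$, $p$ and $p'$ have sort $a\arr o$, $r$ has sort $a\arr b\arr o$, and $f$ has sort $a\arr b$. The \emph{closure} of such a proposition $P$ is the formula $\Pi a,b:\Set.\ \Prf(Q\Xi.\,P)$, where $\Xi$ lists the free object variables of $P$ other than $Q$.

\begin{definition}[Factorization axiom]
For $u$ and $u'$ of type $D\in\kappa_2$, let $u\doteq u'$ be the formula $\Pi X:D\ra\Prop.\ \Prf(X\,u)\ra\Prf(X\,u')$. The context $\Delta$ consists of $Q:\QT$, the two hypotheses
\[
(\mathrm E)\quad\forall\doteq\widehat Q
\qquad\qquad
(\mathrm I)\quad\Pi a,p.\ \Prf(Q\,a\,p)\ra\Pi x:\El a.\ \Prf(p\,x),
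\]
and the closures of (Q1)--(Q8). The factorization axiom is the closed formula
\[
\Fac:=(\Pi\Delta.\ \Prf\bot)\ra\Prf\bot .
\]
\end{definition}

Note that $\Delta$ does not contain the analogue of $\mathsf{all_i}$ for $Q$. By Proposition~\ref{prop_gap} below, adding it would make the main theorem false.

\begin{lemma}
\label{lem_fac}
The formula $\Fac^{Ku}$ is provable in $\mathrm{HOL}^i$. If $\Delta,\Gamma\vdash A$ and $Q$ does not occur in $\Gamma$ or $A$, then $\Gamma,\Fac\vdash A$.
\end{lemma}

\begin{proof}
For the first claim, it suffices to prove the hypotheses of $\Delta^{Ku}$ with $\forall$ substituted for $Q$. Both sides of (E) become $\widehat\forall$, so the identity is a proof. Hypothesis (I) asks us to derive $\nn(p\,x)$ from $\nn(\forall\,a\,p)$, which is immediate. The closures become double negations of intuitionistic theorems.

For the second claim, write $A$ as $\Pi\Theta.\ \Prf P$. In the context $\Gamma,\Fac,\Theta,\Prf(\neg P)$ we can prove $\Pi\Delta.\ \Prf\bot$, hence $\Prf\bot$. We conclude by the excluded middle.
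\end{proof}

\begin{lemma}[Replacement]
\label{lem_repl}
In a context containing $\Delta$, replacing some occurrences of $\forall$ by $\widehat Q$ in a well-formed formula, or conversely, yields a well-formed and equivalent formula.
\end{lemma}

\begin{proof}
It is enough to treat one occurrence in one atom $\Prf P[\forall]$. The term $X:=\lambda z:\QT.\,P[z]$ has type $\QT\ra\Prop$. No variable of $\forall$ or $\widehat Q$ is bound in $P$, so $X\,\forall$ and $X\,\widehat Q$ reduce to $P[\forall]$ and $P[\widehat Q]$. We apply (E) to $X$ for one direction, and to $\lambda z.\,(X\,z\imp X\,\forall)$ for the other.
\end{proof}

\subsection{Reasoning under the Second Quantifier}

Let $\Theta$ be a context containing $\Delta$, let $\Xi$ be a prefix over $\Theta$, and let $P$ be a proposition in $\Theta,\Xi$. We write
\[
\Theta;\Xi\rhd P\qquad\text{for}\qquad\Theta\vdash\Prf(Q\Xi.\,P),
\]
and we omit $\Theta$ when it is fixed. Thus $\Xi,x\rhd P$ and $\Xi\rhd Qx.\,P$ are the same statement. Doing without a generalization rule by closing the axioms goes back to Quine~\cite{quine}. Thanks to (Q8), finitely many axioms serve for prefixes of every length.

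\begin{lemma}
\label{lem_logic}
\begin{enumerate}[itemsep=0pt]
\item If $\Theta;\Xi\rhd P$, then $\Theta,\Xi\vdash\Prf P$.
\item If $\Xi\rhd P\imp P'$ and $\Xi\rhd P$, then $\Xi\rhd P'$.
\item If $\Xi'\rhd P$ and $\sigma$ is a well-typed substitution of objects in $\Theta,\Xi$ for the variables of $\Xi'$, then $\Xi\rhd P\sigma$.
\end{enumerate}
In particular, $\Xi\rhd P$ holds for every instance $P$ of (Q1)--(Q8), and for every instance of an intuitionistic propositional tautology.
\end{lemma}

\begin{proof}
Item 1 follows from (I). By (I) and (Q6), we can derive $\Prf(Qx.\,R)$ from $\Prf R$ when $x$ is not free in $R$. By iteration,
\begin{equation}
\label{eq_vac}
\Theta\vdash\Prf R\quad\text{implies}\quad\Xi\rhd R .
\end{equation}
Consider the following property of $\Xi$:
\begin{equation}
\label{eq_inst}
\Xi\rhd Qy.\,P\quad\text{implies}\quad\Xi\rhd P[y\leftarrow u],\quad\text{for all $P$ and all well-typed $u$ in $\Theta,\Xi$.}
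\end{equation}
It implies item 3 for $\Xi$. Indeed, $\Xi'\rhd P$ gives $\Xi\rhd Q\Xi'.\,P$ by \eqref{eq_vac}, and we instantiate the variables of $\Xi'$ one by one. Applied to the closures, it gives all instances of (Q1)--(Q8) under $\Xi$.

We prove item 2 and \eqref{eq_inst} together, by induction on the length of $\Xi$. For the empty prefix, they are the elimination of $\imp$ and (I). Suppose that they hold for $\Xi$. Then the instances of (Q7) and (Q8) and modus ponens are available under $\Xi$. Item 2 for $\Xi,x$ follows from (Q7) with $p:=\lambda x.\,P$ and $p':=\lambda x.\,P'$. Property \eqref{eq_inst} for $\Xi,x$ follows from (Q8) with $r:=\lambda x.\,\lambda y.\,P$ and $f:=\lambda x.\,u$.
\end{proof}

The first item has a converse for doubly negated conclusions.

\begin{lemma}
\label{lem_stable}
Let $R$ be of the form $H\imp\nn P$. If $\Theta,\Xi\vdash\Prf R$, then $\Theta;\Xi\rhd R$.
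\end{lemma}

\begin{proof}
We first show that, whenever $\Xi=\Xi_1,\Xi_2$,
\begin{equation}
\label{eq_stable}
\Xi_1\rhd\nn(Q\Xi_2.\,R)\imp Q\Xi_2.\,R ,
\end{equation}
by induction on the length of $\Xi_2$. If $\Xi_2$ is empty, this is an intuitionistic tautology. Let $\Xi_2=y,\Xi_3$ and $S:=Q\Xi_3.\,R$. Under $\Xi_1,y$ we have $\nn S\imp S$ by induction and $(Qy.\,S)\imp S$ by (Q2), hence $\nn(Qy.\,S)\imp S$. Now (Q3) gives \eqref{eq_stable}.

We prove the lemma by induction on the length of $\Xi$, for all $\Theta$. The empty case is trivial. Let $\Xi=x:\El a,\Xi'$ and $S:=Q\Xi'.\,R$. The induction hypothesis for the context $\Theta,x$ gives $\Theta,x\vdash\Prf S$, so $\Theta\vdash\Prf(\forall\,a\,(\lambda x.\,S))$ by $\mathsf{all_i}$. Replacing the leading $\forall$ by $\widehat Q$ with Lemma~\ref{lem_repl}, we get $\Theta;x\rhd\nn S$. By \eqref{eq_stable}, $\Theta;x\rhd S$.
\end{proof}

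\subsection{Interpreting the Translated Theory}

The constant $\mathsf{all_i}$ of $\T^{Ku}$ needs its variable to be bound by $Q$. A user-defined inference rule needs its variables to be in the context, and it may bind variables, such as sorts, that $Q$ cannot bind. We reconcile the two needs with a Kripke model made of syntax, in the style of normalization by evaluation~\cite{coquand}, in which a prefix can be moved into the context at any time.

\begin{definition}[Worlds]
A world is a triple $w=(\Theta;\Xi;H)$, where $\Theta$ contains $\Delta$, $\Xi$ is a prefix over $\Theta$, and $H$ is a proposition in $\Theta,\Xi$. We write $|w|$ for the context $\Theta,\Xi,\Prf H$, and $w\rhd P$ for $\Theta;\Xi\rhd H\imp P$. The preorder $\le$ is generated by the moves from $w$ to
\[
\text{(a)}\ \ (\Theta;\ \Xi,x:\El a;\ H),\qquad
\text{(b)}\ \ (\Theta;\ \Xi;\ H\wedge P),\qquad
\text{(c)}\ \ (|w|,y:B;\ \langle\rangle;\ \top),
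\]
where $x$ and $y$ are fresh, and $B$ is a data type or a formula in $|w|$.
\end{definition}

Move (a) is possible for every sort $a$ in $|w|$, because sorts contain no variable of $\Xi$. If $w\le w'$, then whatever is well-typed or provable in $|w|$ is so in $|w'|$. Moreover, $w\rhd P$ implies $w'\rhd P$: this follows from Lemma~\ref{lem_logic}(3) for (a), from propositional reasoning for (b), and from Lemma~\ref{lem_logic}(1) for (c).

\begin{definition}[Forcing]
For a formula well-formed in $|w|$, we define:
\begin{itemize}[itemsep=0pt]
\item $w\Vdash\Prf P$ when $w\rhd P$;
\item $w\Vdash A\ra B$ when $w'\Vdash A$ implies $w'\Vdash B$, for all $w'\ge w$;
\item $w\Vdash\Pi x:D.\,A$ when $w'\Vdash A[x\leftarrow u]$, for all $w'\ge w$ and all data $u:D$ in $|w'|$.
\end{itemize}
\end{definition}

The recursion is on the number of arrows and products of the grammar $\kappa_3$, which substitution of data does not change. Forcing is monotone in $w$.

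\begin{lemma}[Negative formulas]
\label{lem_neg}
If $A$ is negative, then $w\Vdash A$ if and only if $|w|\vdash A$.
\end{lemma}

\begin{proof}
We use induction on the same measure. For atoms, we apply Lemmas~\ref{lem_logic}(1) and~\ref{lem_stable}.

Suppose that $|w|\vdash A\ra B$ and that $w'\ge w$ forces $A$. By induction $|w'|\vdash A$, so $|w'|\vdash B$, and $w'\Vdash B$. Conversely, suppose that $w\Vdash A\ra B$. By induction the world $w'=(|w|,A;\langle\rangle;\top)$ forces $A$. So it forces $B$, and $|w'|\vdash B$. Hence $|w|\vdash A\ra B$.

Suppose that $|w|\vdash\Pi x:D.\,A$. For $w'\ge w$ and $u:D$ in $|w'|$, the negative formula $A[x\leftarrow u]$ is provable in $|w'|$, hence forced by $w'$. Conversely, if $w\Vdash\Pi x:D.\,A$, then $w'=(|w|,x:D;\langle\rangle;\top)$ forces $A$. So $|w'|\vdash A$, and $|w|\vdash\Pi x:D.\,A$.
\end{proof}

We take $Q$ to be fresh for the derivations of $\T^{Ku}$ under consideration. For an expression $e$ of $\T^{Ku}$, we put $e^\circ:=e[\forall\leftarrow Q]$. If $A$ is a formula of $\T$, then $(A^{Ku})^\circ=(A[\forall\leftarrow\widehat Q])^{\nn}$. Lemmas~\ref{lem_repl} and~\ref{lem_neg} thus give, for every substitution $\theta$ of data such that either formula is well-formed in $|w|$,
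\begin{equation}
\label{eq_key}
w\Vdash(A^{Ku})^\circ\theta\qquad\text{if and only if}\qquad|w|\vdash A\theta .
\end{equation}

\begin{lemma}[Constants]
\label{lem_const}
If a formula $C$ is the type of a constant of $\T^{Ku}$, then every world forces $C^\circ$.
\end{lemma}

\begin{proof}
For a user-defined constant, we apply \eqref{eq_key}. For a rule constant, by monotonicity, it suffices to show that a world $w=(\Theta;\Xi;H)$ that forces the premises of an instance of the rule also forces its conclusion. First observe that
\begin{equation}
\label{eq_imp}
w\Vdash\Prf P\ra\Prf P'\quad\text{implies}\quad w\rhd P\imp P' .
\end{equation}
Indeed, $(\Theta;\Xi;H\wedge P)$ forces $\Prf P$, hence $\Prf P'$. By \eqref{eq_imp}, each rule for a connective reduces to an intuitionistic tautology and modus ponens under $\Xi$. There remain the quantifiers.
\begin{itemize}[itemsep=0pt]
\item $\mathsf{all_e}$ and $\mathsf{ex_i}$ follow from (Q2) and (Q4).
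\item $\mathsf{all_i}$: Suppose that $w\Vdash\Pi x:\El a.\ \Prf(p\,x)$. Move (a) gives $\Xi,x\rhd H\imp p\,x$. By (Q3), we get $\Xi\rhd H\imp Q\,a\,p$.
\item $\mathsf{ex_e}$: Suppose that $w\rhd\exists\,a\,p$ and $w\Vdash\Pi x:\El a.\ \Prf(p\,x)\ra\Prf r$. Move (a) and \eqref{eq_imp} give $\Xi,x\rhd p\,x\imp H\imp r$. By (Q5), we get $\Xi\rhd\exists\,a\,p\imp H\imp r$, hence $w\rhd r$.\qedhere
\end{itemize}
\end{proof}

Let $\Gamma$ be any context of $\T^{Ku}$. An \emph{assignment for $\Gamma$ at $w$} is a well-typed substitution $\rho$ of data in $|w|$ for the data variables of $\Gamma$.

\begin{lemma}[Conversions]
\label{lem_conv}
Let $A$ and $B$ be formulas in $\Gamma$ that are convertible in $\T^{Ku}$, and let $\rho$ be an assignment for $\Gamma$ at $w$. Then $w\Vdash A^\circ\rho$ if and only if $w\Vdash B^\circ\rho$.
\end{lemma}

\begin{proof}
We may suppose that $A$ reduces to $B$ in one step. We use induction on $A$, for all $\Gamma$, $w=(\Theta;\Xi;H)$ and $\rho$. If the step takes place in a proper subformula, we apply the induction hypothesis. Three cases remain.
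\begin{itemize}
\item The step takes place in the domain $D$ of $\Pi x:D.\,A'$. It is then a step of $\T$, and the two domains have the same inhabitants.
\item $A=\Prf P$, $B=\Prf P'$, and $P$ reduces to $P'$. We have to show that
\[
\Prf(Q\Xi.\,(H\imp P^\circ\rho))\qquad\text{and}\qquad\Prf(Q\Xi.\,(H\imp P'^\circ\rho))
\]
are equivalent in $\Theta$. For a $\beta$-step, or a rule on sorts or on data types, they are convertible in $\T$. For a translated rule on objects $\ell^{Ku}\lra r^{Ku}$, they differ at one position, where they contain $(\ell[\forall\leftarrow\widehat Q])\theta$ and $(r[\forall\leftarrow\widehat Q])\theta$ for some $\theta$. By Lemma~\ref{lem_repl}, we may replace these subterms by $\ell\theta$ and $r\theta$. The resulting formulas are convertible in $\T$.
\item The step applies, at the root, the translation of a rule $\Prf L\lra C$. Then $A^\circ\rho=((\Prf L)^{Ku})^\circ\theta$ and $B^\circ\rho=(C^{Ku})^\circ\theta$ for some $\theta$. We conclude by \eqref{eq_key}, as $(\Prf L)\theta$ rewrites to $C\theta$ in $\T$.\qedhere
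\end{itemize}
\end{proof}

\begin{proposition}[Interpretation of judgments]
\label{prop_fund}
Suppose that $\Gamma\vdash A$ in $\T^{Ku}$. Let $\rho$ be an assignment for $\Gamma$ at $w$, such that $w\Vdash B^\circ\rho$ for each hypothesis $B$ of $\Gamma$. Then $w\Vdash A^\circ\rho$.
\end{proposition}

\begin{proof}
We use induction on the derivation. Hypotheses are forced by assumption, and constants by Lemma~\ref{lem_const}. Conversion is handled by Lemma~\ref{lem_conv}. For the introduction of $\ra$ or $\Pi$, we apply the induction hypothesis at each $w'\ge w$, using monotonicity, and extending $\rho$ in the case of $\Pi$. For the eliminations, we take $w'=w$ in the definition of forcing; if $u:D$ in $\Gamma$, then $u^\circ\rho:D\rho$ in $|w|$.
\end{proof}

\subsection{The Condition for Faithfulness}

We can now determine what a proof in the translated theory establishes.

\begin{theorem}[Exact reverse translation]
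\label{thm_main}
Let $\T$ be a theory encoded in higher-order logic, and let $A$ be a formula in a context $\Gamma$. Then
\[
\Gamma^{Ku}\vdash A^{Ku}\text{ in }\T^{Ku}
\qquad\text{if and only if}\qquad
\Gamma,\Fac\vdash A\text{ in }\T .
\]
Consequently, Kuroda's translation is faithful for $\T$ if and only if $\T$ proves $\Fac$.
\end{theorem}

\begin{proof}
If $\Gamma,\Fac\vdash A$, then $\Gamma^{Ku},\Fac^{Ku}\vdash A^{Ku}$ in $\T^{Ku}$ by Proposition~\ref{prop_sound}, and Lemma~\ref{lem_fac} removes the hypothesis $\Fac^{Ku}$.

Conversely, suppose that $\Gamma^{Ku}\vdash A^{Ku}$ in $\T^{Ku}$. Take $w=(\Delta,\Gamma;\langle\rangle;\top)$ and the identity assignment. By \eqref{eq_key}, $w$ forces $(B^{Ku})^\circ$ for each hypothesis $B$ of $\Gamma$. By Proposition~\ref{prop_fund}, $w$ forces $(A^{Ku})^\circ$. Using \eqref{eq_key} again, we get $\Delta,\Gamma\vdash A$, hence $\Gamma,\Fac\vdash A$ by Lemma~\ref{lem_fac}.

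If $\T$ proves $\Fac$, this equivalence is faithfulness. If the translation is faithful for $\T$, then $\T$ proves $\Fac$, because $\T^{Ku}$ proves $\Fac^{Ku}$.
\end{proof}

To compare with the earlier hypothesis, we consider the variant of $\Fac$ in which $Q$ is classical:
\[
\Fac^c:=\Big(\Pi Q:\QT.\ (\forall\doteq\widehat Q)\ra\big(\Pi a,p.\ \Prf(\forall\,a\,p\Leftrightarrow Q\,a\,p)\big)\ra\Prf\bot\Big)\ra\Prf\bot .
\]

\begin{proposition}
\label{prop_chain}
The Kuroda equivalence implies $\Fac^c$, and $\Fac^c$ implies $\Fac$.
\end{proposition}

\begin{proof}
The Kuroda equivalence for a variable $X:\QT\ra\Prop$ and the argument $\forall$ gives $\forall\doteq\widehat\forall$, so $Q:=\forall$ is a witness for $\Fac^c$. If $Q\,a\,p$ is equivalent to $\forall\,a\,p$ for all $a$ and $p$, then $Q$ satisfies the rules $\mathsf{all_i}$ and $\mathsf{all_e}$. These yield (I) and the closures of (Q1)--(Q8).
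\end{proof}

Theorem~2 of~\cite{source} is thus a special case of Theorem~\ref{thm_main}. The next example is not covered by it.

\begin{example}[Invertible double negation]
\label{ex_inv}
\upshape
Extend $\mathrm{HOL}^c$ by a constant $d:\Prop\ra\Prop$, the rule $d\,(\nn p)\lra p$, the axiom $\Pi p.\ \Prf(d\,p\Leftrightarrow p)$, and the $\eta$-axiom $\forall\doteq\lambda a.\,\lambda p.\,\forall\,a\,(\lambda x.\,p\,x)$. For $Q:=\lambda a.\,\lambda p.\,\forall\,a\,(\lambda x.\,d\,(p\,x))$, the term $\widehat Q$ reduces to the right-hand side of the $\eta$-axiom. So $\Fac^c$ is provable, and the translation is faithful.

Now interpret $\Set$ by the sorts built from $o$ and $\arr$, products by full set-theoretic products, and $\Prop$ by $\{0,1\}\times\mathbb Z$. The first component is the truth value, computed classically. The second one is increased by $1$ by $\neg$ and decreased by $2$ by $d$. For $\forall\,a\,p$, it is that of $p\,x_a$, where $x_a$ is a fixed element of sort $a$. For the other symbols it is $0$. This is a model of the theory, in which $\forall\,o\,(\lambda x.\top)$ denotes $(1,0)$ and its translation denotes $(1,2)$. Some predicate separates these two elements, so the Kuroda equivalence fails, and so does propositional extensionality.
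\end{example}

\section{Limits of Double-Negation Translations}
\label{sec_limits}

In this section, we show that $\Fac$ cannot be replaced by $\Fac^c$, and that the loss of faithfulness cannot be avoided by translating the logical symbols differently. We then avoid it by adding one symbol.

\subsection{Intensional Models}

We adapt the V-complexes of Takahashi, Prawitz and Andrews~\cite{takahashi,prawitz,andrews} to the language of $\mathrm{HOL}^i$. Take infinitely many variables of each data type, called \emph{parameters}. Let $\Lambda_D$ be the set of data of type $D$ over the parameters, modulo $\beta$, $\eta$ and the two rules for $\mathit{El}$. Reading sorts as types, the data form a fragment of System $F_\omega$. So each class has a unique $\eta$-long normal form, whose head we call the \emph{head} of the class.

Let $\HH$ be one of the complete Heyting algebras $\{0,1\}$ and $[0,1]$. In both, $\nn v$ is $1$ if $v>0$, and $0$ otherwise. Let $V$ assign a non-empty set $V(P)\subseteq\HH$ to each $P\in\Lambda_{\Prop}$. For each data type $D$ in normal form, we define a set $M_D$ and a surjection $m\mapsto|m|$ onto $\Lambda_D$. We say that $m$ lies \emph{over} $|m|$.
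\begin{itemize}[itemsep=0pt]
\item If $D\in\kappa_1$, or $D=\El a$ with $a$ headed by a parameter, then $M_D=\Lambda_D$ and $|m|=m$.
\item The elements of $M_{\Prop}$ over $P$ are the pairs $m=(P,v)$ with $v\in V(P)$. We call $v=v(m)$ the \emph{value} of $m$.
\item If $D=\Pi x:D_1.\,D_2\in\kappa_2$, possibly an arrow, the elements over $t$ are the pairs $(t,f)$, where $f$ sends each $m\in M_{D_1}$ to an element of $M_{D_2[x\leftarrow|m|]}$ over $t\,|m|$.
\end{itemize}
The recursion is on the number of products over $\kappa_1$, then on the size of $D$.

A logical symbol $c$ applied to elements $\vec m$ denotes the pair of $c\,|\vec m|$ and of the value given by the corresponding operation of $\HH$. For quantifiers, this is the infimum or the supremum over $M_{\El a}$. We require that this value belongs to $V(c\,|\vec m|)$, which is automatic if that set is $\HH$. Sorts denote their classes, applications of objects are interpreted by the components $f$, and an abstraction denotes the pair of its class and of the function it defines. By induction on terms, a term denotes an element over the corresponding substitution instance, and the interpretation commutes with substitution. It is therefore invariant under $\beta$, $\eta$ and the rules for $\mathit{El}$.

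Formulas take values in $\HH$: an atom has the value of its proposition, $\ra$ is the Heyting implication, and $\Pi$ is the infimum. The types of the rule constants have value $1$. By induction on derivations, so does every closed formula provable in $\mathrm{HOL}^i$, or in $\mathrm{HOL}^c$ when $\HH=\{0,1\}$.

In the models below, each $D\in\kappa_2$ has a parameter $Y:D\ra\Prop$ with $V(Y\,u)=\HH$ for all $u$. The elements over $Y$ give all the functions from $M_D$ to $\HH$. Hence $m\doteq m'$ and $(m\doteq m')^{\nn}$ have value $1$ if $m=m'$, and $0$ otherwise. We fix a parameter $\alpha:\Set$.

\subsection{Classical Provability of Translated Formulas}

In first-order logic, $A^{Ku}$ is provable intuitionistically as soon as it is provable classically. This fails here.

\begin{proposition}
\label{prop_gap}
The formula $(\Fac^c)^{Ku}$ is provable in $\mathrm{HOL}^c$ but not in $\mathrm{HOL}^i$. Hence $\Fac$ does not imply $\Fac^c$ in $\mathrm{HOL}^c$.
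\end{proposition}

\begin{proof}
After translation, the two hypotheses on $Q$ are
\[
(\widehat\forall\doteq\widehat Q)^{\nn}\qquad\text{and}\qquad\Pi a,p.\ \Prf(\nn(\widehat\forall\,a\,p\Leftrightarrow Q\,a\,p)).
\]
Classically, $Q:=\forall$ satisfies both.

Take $\HH=[0,1]$, a parameter $R:\El\alpha\ra\Prop$, and distinct parameters $c_1,c_2,\ldots$ of type $\El\alpha$. Put $V(R\,c_n)=\{1/n\}$, $V(R\,u)=\{1\}$ for the other $u$, $V(\forall\,\alpha\,R)=\{0\}$, and $V(P)=\HH$ elsewhere. There is one element $m_R$ over $R$. Its values have infimum $0$, so the requirement on $V$ is met. We show that, for every interpretation of $Q$, one of the two hypotheses has value $0$. Then $(\Fac^c)^{Ku}$ has value $0$.

Suppose that the first hypothesis has a non-zero value. Let $\lambda g.\,s$ be the long normal form of $|Q|\,\alpha$, let $p$ be fresh, and let $\pi:=\lambda x.\,\nn(p\,x)$. Then $s[g\leftarrow\pi]=\forall\,\alpha\,\pi$. The substitution turns a term $g\,u$ into a term $\nn(p\,u')$ and preserves all other heads. So $s=\forall\,\alpha\,(\lambda x.\,s')$, with $s'[g\leftarrow\pi]=\nn(p\,x)$. Write $s'=\neg^k s''$, where $s''$ is not a negation. As $p$ does not occur in $s$, the term $s''$ must be of the form $g\,u$. Then $k=0$ and $u=x$. Therefore $|Q|\,\alpha=\forall\,\alpha$.

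It follows that $Q\,\alpha\,m_R$ lies over $\forall\,\alpha\,R$ and has value $0$. But $\widehat\forall\,\alpha\,m_R$ has value $1$, so the second hypothesis has value $0$. The last claim follows from Theorem~\ref{thm_main}.
\end{proof}

\subsection{Symbol-by-Symbol Translations}

The following notion is a higher-order counterpart of the modular translations of Ferreira and Oliva~\cite{fo}, with a double negation in front of formulas.

\begin{definition}
A symbol-by-symbol translation $\mu$ assigns to each connective and quantifier $c$ a closed object $c^\mu$ of $\mathrm{HOL}^i$, of the same type as $c$. The formula $A^\mu$ is $B^{\nn}$, where $B$ is obtained from $A$ by replacing each $c$ by $c^\mu$. The translation is sound when $A^\mu$ is provable in $\mathrm{HOL}^i$ for every closed $A$ provable in $\mathrm{HOL}^c$.
\end{definition}

By functional extensionality we mean the formula $\Pi a,b.\ \Pi f,g:\El(a\arr b).\ (\Pi x.\ f\,x\doteq g\,x)\ra f\doteq g$.

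\begin{theorem}
\label{thm_nogo}
For every sound symbol-by-symbol translation $\mu$, there is a closed formula $A$ such that $A^\mu$ is provable in $\mathrm{HOL}^i$, while $A$ is not provable in $\mathrm{HOL}^c$, even from functional extensionality.
\end{theorem}

\begin{proof}
\emph{The formula.} Let $t$ be the $\beta$-normal form of $\forall^\mu\alpha$. By induction on normal forms, all objects in argument position in $t$ have simple types. So every quantifier in $t$ is applied to a sort built from $\alpha$, $o$ and $\arr$. Let $d_1,\dots,d_n$ be the connectives and the terms $\forall\sigma$ and $\exists\sigma$ that occur in $t$. Write $t=t_0[\vec z\leftarrow\vec d]$, where $t_0$ contains no logical symbol. Let $C_1,\dots,C_k$ list the following formulas:
\begin{itemize}[itemsep=0pt]
\item if $d_i$ is $\neg$, $\imp$, $\wedge$ or $\vee$, the types of its rule constants, with $z_i$ in place of $d_i$ and $\Pi r.\,\Prf r$ in place of $\Prf\bot$;
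\item if $d_i=\forall\sigma$, the formula $\Pi g,x.\ \Prf(z_i\,g)\ra\Prf(g\,x)$;
\item if $d_i=\exists\sigma$, the formula $\Pi g,x.\ \Prf(g\,x)\ra\Prf(z_i\,g)$.
\end{itemize}
We take
\[
A:=\Pi\alpha:\Set.\ \Pi r:\Prop.\ \big(\Pi\vec z.\ (\forall\alpha\doteq t_0)\ra C_1\ra\dots\ra C_k\ra\Prf r\big)\ra\Prf r .
\]
The displayed $\forall$ is the only logical symbol in $A$. To prove $A^\mu$, we instantiate $\vec z$ by $\vec d$. The equation holds by $\beta$-conversion. Each $C_j^{\nn}$ becomes a doubly negated form of a natural deduction rule other than $\mathsf{all_i}$, and these are intuitionistically provable.

\emph{The model.} Take $\HH=\{0,1\}$. For each sort $\sigma$, reserve two parameters $E_\sigma$ and $N_\sigma$ of type $\El\sigma\ra\El\sigma\ra\Prop$. Put $V(E_\sigma\,u\,u')=\{1\}$ and $V(N_\sigma\,u\,u')=\{0\}$ if $u=u'$, and the opposite if $u\ne u'$. Put $V(P)=\HH$ elsewhere. Functional extensionality holds: if $(u,f)$ and $(u',f)$ are elements, then $u\,c=u'\,c$ for a fresh parameter $c$, so $u=u'$.

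Suppose that $A$ has value $1$. Taking $r$ false, we get elements $m_i$ that satisfy the $C_j$, over classes $\zeta_i$ such that
\begin{equation}
\label{eq_solve}
t_0[\vec z\leftarrow\vec\zeta\,]=\forall\alpha .
\end{equation}

\emph{The head of each $\zeta_i$ is a constant or a parameter.} Suppose that it is a bound variable. If $d_i$ is a connective, then $\zeta_i$ is a projection. The elements over $E_o\,c\,c$ and $N_o\,c\,c$ are unique, with values $1$ and $0$, so $m_i$ acts on them as a projection. This is impossible, as the $C_j$ force $m_i$ to follow the truth table of $d_i$.

If $d_i$ is a quantifier on $\sigma$, then $\zeta_i=\lambda g.\,g\,u$. Let $c:\El\sigma$ be a fresh parameter. If $d_i=\forall\sigma$, let $m$ be the element over $N_\sigma\,c$. Then $m_i\,m$ lies over $N_\sigma\,c\,u'$, where $u'=u[g\leftarrow N_\sigma\,c]$. The head of $u'$ is $N_\sigma$ or that of $u$, so $u'\ne c$. Thus $m_i\,m$ is true, while $m$ is false on the elements over $c$. This contradicts the condition on $z_i$. If $d_i=\exists\sigma$, we take $m$ over $E_\sigma\,c$. Then $m_i\,m$ is false while $m$ is true on the elements over $c$, again a contradiction.

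\emph{The shape of $t_0$.} Let $\lambda p.\,s$ be the long normal form of $t_0$, with $p$ fresh, and write $e^*$ for $e[\vec z\leftarrow\vec\zeta\,]$. By the previous step, if $e$ has head $z_j$, then $e^*$ has the head of $\zeta_j$, which is neither $p$ nor a bound variable. By \eqref{eq_solve}, $s^*=\forall\,\alpha\,(\lambda x.\,p\,x)$. So the head of $s$ is not $p$, and we have
\[
s=z_i\,s_1\ldots s_l,\qquad\zeta_i=\lambda g_1\ldots g_l.\ \forall\,\alpha\,(\lambda x.\,e),\qquad e[\vec g\leftarrow\vec s^{\,*}]=p\,x .
\]
As $p$ does not occur in $e$, the head of $e$ is some $g_j$. If $d_i$ were a connective, we would get $s_j^*=p\,x$, although $x$ is not free in $s_j^*$. So $d_i$ is a quantifier, $s=z_i\,(\lambda y.\,s')$, and $p\,x$ is obtained from $s'^*$ by substituting a term for $y$. Hence the head of $s'$ is none of the $z_j$; it is $y$ or $p$. In the second case the argument of $p$ has type $\El\alpha$, so its head can only be $y$. Modulo $\eta$, we conclude that
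\[
t=\lambda p.\ d_i\,(\lambda y.\ y\,\vec u)\qquad\text{or}\qquad t=\lambda p.\ d_i\,(\lambda y.\ p\,(y\,\vec u)).
\]

\emph{The contradiction.} Consider now the model with $\HH=[0,1]$ and $V(P)=\HH$ for all $P$. By soundness, the translated types of $\mathsf{all_i}$ and $\mathsf{all_e}$ have value $1$. So for every $m\in M_{\El\alpha\ra\Prop}$,
\[
v(t\,m)>0\qquad\text{if and only if}\qquad v(m\,x)>0\text{ for all }x\in M_{\El\alpha}.
\]
Here $x\mapsto v(m\,x)$ is an arbitrary function on an infinite set. Since $y$ can be interpreted by any constant function, $y\,\vec u$ takes all the elements of its type. In the first form of $t$, the value $v(t\,m)$ therefore does not depend on $m$, which is impossible. In the second form, it is $\sup_x v(m\,x)$ or $\inf_x v(m\,x)$. The supremum fails for a function that takes the values $0$ and $1$. The infimum fails for a positive function with infimum $0$.

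Hence $A$ has value $0$ in a classical model of functional extensionality.
\end{proof}

Kuroda's translation is a sound symbol-by-symbol translation. By Theorem~\ref{thm_main}, it follows that $\Fac$ is not provable in $\mathrm{HOL}^c$, even from functional extensionality.

\subsection{A Faithful Translation with One More Symbol}

The formula $A$ above inspects the definition of the translated quantifier. This cannot be done if the quantifier is specified by an equivalence and has no definition.

\begin{definition}
Let $\forall^c:\QT$ be a new constant. The translation $e\mapsto e^\sharp$ and the system $\T^\sharp$ are defined like $e^{Ku}$ and $\T^{Ku}$, with $\forall^c$ in place of $\widehat\forall$. In addition, $\T^\sharp$ contains $\forall^c$ and the axiom $\Pi a,p.\ \Prf(\forall^c\,a\,p\Leftrightarrow\widehat\forall\,a\,p)$.
\end{definition}

Substituting $\widehat\forall$ for $\forall^c$ makes this axiom trivial, and sends derivations of $\T^\sharp$ to derivations of $\T^{Ku}$. In particular, the new constant and its axiom are conservative over $\mathrm{HOL}^i$.

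\begin{theorem}
\label{thm_opaque}
Let $\T$ be a theory encoded in higher-order logic. Then $\Gamma\vdash A$ in $\T$ if and only if $\Gamma^\sharp\vdash A^\sharp$ in $\T^\sharp$.
\end{theorem}

\begin{proof}
Both directions are inductions on derivations. The translation commutes with substitution and sends reduction steps to reduction steps. The translated types of $\mathsf{pem}$ and of the rule constants are those of Proposition~\ref{prop_sound}, except for $\mathsf{all_i}$ and $\mathsf{all_e}$, where the new axiom makes them equivalent to those. This gives the direct implication.

For the converse, we substitute $\forall$ for $\forall^c$ in a derivation of $\T^\sharp$. The rule constants belong to $\T$, and the new axiom becomes a classical theorem. Each formula $B^\sharp$ becomes $B^{\nn}$, which is equivalent to $B$ in $\T$. This takes care of the user-defined constants, of $\Gamma$ and of $A$. A reduction step inside data or data types becomes a step of $\T$. A step by the translation of $\Prf L\lra C$ becomes the replacement of a subformula $((\Prf L)\theta)^{\nn}$ by $(C\theta)^{\nn}$, and these are equivalent in $\T$.
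\end{proof}

\section{Conclusion}

For theories encoded in higher-order logic, the formulas whose Kuroda translation is intuitionistically provable are exactly the classical consequences of the factorization axiom. Faithfulness for a theory thus amounts to the provability of one formula, which a \textsc{Dedukti} proof can certify. The Kuroda equivalence, $\Fac^c$ and $\Fac$ are strictly decreasing in strength, and the last one is still unprovable in pure classical higher-order logic. No sound symbol-by-symbol translation is faithful for that logic, but a translation with one additional symbol is.

\paragraph{Future work.} Lemma~\ref{lem_repl} relies on the absence of objects in data types, and forcing relies on the absence of proofs in formulas. Our results therefore do not cover predicate subtyping or the Calculus of Constructions. Theorem~\ref{thm_nogo} does not cover translations that change the sorts or relativize the quantifiers.

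\paragraph{Related work.} The closest results are those of Traversi\'e~\cite{source,hol,monad}. In~\cite{hol}, the Kuroda equivalence is shown to be necessary and sufficient for the classical equivalence of $A$ and $A^{Ku}$. Example~\ref{ex_inv} shows that it is not necessary for faithfulness. Brown and Rizkallah~\cite{br13} combine double negations with a relativization in order to eliminate extensionality, which addresses the soundness problem for an extensional source. Fellin~\cite{fellin} studies sound and faithful translations between abstract calculi, and characterizes the least first-order logic that satisfies Kuroda's theorem. Placing a classical quantifier next to the intuitionistic one, as in Theorem~\ref{thm_opaque}, is the idea of ecumenical logics~\cite{dowek,grienenberger}. In those works the classical symbols are defined by means of double negations, whereas $\forall^c$ is left undefined.

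\end{document}
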